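# A Randomized Near-Linear-Time FPTAS for Capacitated Sum-of-Ratios Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assortment planning under the nested logit model leads to a sum-of-ratios problem with one capacity constraint. For $N$ products with integer costs in $G$ groups, with ratio exponents in $[0,1]$, we give a randomized scheme that finds a $(1-\epsilon)$-optimal solution in $\tilde O(N+G/\epsilon^{5/2})$ arithmetic operations. More generally, the exponent of $1/\epsilon$ is $\kappa+1/2$ whenever knapsack can be approximated for all capacities at once with exponent $\kappa\in[3/2,2]$. As evidence that the extra $1/2$ is needed, we show that one group can encode about $\epsilon^{-1/2}$ independent $(\min,+)$-convolution tests of length about $1/\epsilon$.

**Keywords:** Sum-of-Ratios, Fully Polynomial-time Approximation Scheme, Assortment Planning, Fine-grained Complexity.

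## 1. Motivation and Introduction

A retailer with limited shelf space must choose which products to carry, knowing that customers substitute among them. Rusmevichientong, Shen and Shmoys [18] reduced this decision, under the nested logit model, to a capacitated sum-of-ratios problem (SOR). Their main theorem is a polynomial-time approximation scheme for a fixed number $G$ of product groups. With $N$ products and accuracy $\epsilon$, its running time grows as $N^{O(G/\epsilon)}$.

Later work strengthened this guarantee. Mittal and Schulz [16] gave a fully polynomial-time approximation scheme (FPTAS) for a fixed number of ratios. Feldman and Topaloglu [11] gave a 4-approximation for any $G$; see also [7]. Désir, Goyal and Zhang [9] and Segev [19] obtained FPTASs for the capacitated nested logit problem. Segev's allows any number of groups and a more general model than the one studied here. These schemes run dynamic programs over discretized totals, and we know of none whose running time is near-linear in $N$.

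Much more is known about knapsack, which is a special case of SOR. It has an FPTAS with running time $\tilde O(N+\epsilon^{-2})$ [5, 14]. Its dependence on $\epsilon$ is tied to $(\min,+)$-convolution [6, 8, 13], which can now be computed in subquadratic time [1, 20].

We show that SOR costs at most about $\epsilon^{-1/2}$ small knapsack computations per group, after near-linear preprocessing. This gives a randomized scheme with running time $\tilde O(N+G\epsilon^{-5/2})$ for every $G$, and $\tilde O(N+\epsilon^{-2.334})$ for $G=1$ (Theorem 4.1). The same bounds hold for the assortment problem. In the other direction, one group can encode about $\epsilon^{-1/2}$ independent copies of the problem that underlies the hardness of approximating knapsack (Theorem 5.1).

## 2. Problem Formulation

We use the model of [18]. The products $1,\dots,N$ are partitioned into groups $H_1,\dots,H_G$. Product $\ell$ has a profit $\pi_\ell>0$, a preference weight $v_\ell>0$ and an integer cost $1\le c_\ell\le C$, where the integer $C$ is the capacity. (Zero costs can be removed by passing to $(N+1)c_\ell+1$ and $(N+1)C+N$.) Group $g$ has a dissimilarity factor $\tau_g\in[0,1]$, and we put $\alpha_g=1-\tau_g$.

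For a set $S$, write $S_g=S\cap H_g$ and $v(S)=\sum_{\ell\in S}v_\ell$, and likewise for other quantities. Sums over $g$ omit groups with $S_g=\emptyset$. The problem is

$$
(\text{ASSORTMENT})\qquad Y^*=\max_{c(S)\le C}Y(S),\qquad
Y(S)=\frac{\sum_g v(S_g)^{-\alpha_g}\sum_{\ell\in S_g}\pi_\ell v_\ell}{1+\sum_g v(S_g)^{\tau_g}} .
$$

Running times count operations on real numbers, including comparisons, floors, exponentials and logarithms. Let $R\ge2$ bound $C$ and the ratio of the largest to the smallest entry in each vector of profits or weights. The notation $\tilde O$ hides factors polylogarithmic in $N$, $R$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

## 3. Connection to Sum-of-Ratios Optimization

Given profits $u_\ell>0$, let $F_g(S)=u(S)/v(S)^{\alpha_g}$ for nonempty $S\subseteq H_g$, and let $F_g(\emptyset)=0$. Define

$$
(\text{SOR})\qquad Z^*=\max\Big\{\sum_g F_g(S_g)\ \Big|\ c(S)\le C\Big\}.
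$$

The next lemma is a version of the reduction in [18], which follows Megiddo [15]. We include it to control the number of calls and the range of their data.

**Lemma 3.1 (Reduction).** *A $(1-2\epsilon)$-optimal assortment can be found from $(1-\epsilon)$-optimal solutions of $\tilde O(1)$ instances of SOR, with $\tilde O(N)$ further work. Each instance has at most $N$ products, at most $G$ groups and range parameter at most $R^2/\epsilon$.*

*Proof.* Let $f_\lambda(S)$ be the SOR objective with $u_\ell=(\pi_\ell-\lambda)v_\ell$. Clearing the denominator shows that $Y(S)\ge\lambda$ if and only if $f_\lambda(S)\ge\lambda$.

To test a value $\lambda>0$, put $\lambda'=\lambda/(1-\epsilon)$ and approximately maximize $f_\lambda$ over the products with $\pi_\ell>\lambda'$. These products satisfy $\epsilon\pi_\ell v_\ell\le u_\ell\le\pi_\ell v_\ell$. The test succeeds if the output has $Y(S)\ge\lambda$.

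Suppose $Y^*\ge\lambda'$. An optimal assortment then has $f_{\lambda'}\ge\lambda'$. Deleting all its products with $\pi_\ell\le\lambda'$ preserves this inequality, because $\alpha_g\ge0$. Since $f_\lambda\ge f_{\lambda'}$, the output has $f_\lambda\ge(1-\epsilon)\lambda'=\lambda$, and the test succeeds.

Let $Y_0=\max_\ell Y(\{\ell\})$. A product $\ell\in S_g$ contributes at most $\pi_\ell v_\ell/(v(S_g)^{\alpha_g}+v(S_g))\le Y(\{\ell\})$ to $Y(S)$. Hence $Y_0\le Y^*\le NY_0$. Bisection over the values $\lambda_j=Y_0(1-\epsilon)^{-j}$ ends with an index $j$ and a feasible $S$ such that $Y(S)\ge\lambda_j$ and $Y^*<\lambda_{j+1}/(1-\epsilon)$. Thus $Y(S)\ge(1-\epsilon)^2Y^*$. ∎

## 4. A Near-Linear-Time FPTAS for SOR when $G$ is Arbitrary

For a knapsack instance with $n$ items and positive integer costs, let $K(w)$ be the optimal profit at capacity $w$. Call $\kappa$ a *knapsack exponent* if, for one given capacity, a $(1-\eta)$-optimal set can be found deterministically in time $\tilde O(n+\eta^{-\kappa})$. Call it a *profile exponent* if, given $\bar w$, the same time suffices to compute deterministically a nondecreasing step function $\tilde K$ with

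$$K(w)-\eta K(\bar w)\le\tilde K(w)\le K(w)\qquad\text{for all }0\le w\le\bar w .$$

Real profits are allowed, since they can first be rounded to multiples of $\eta/n$ times the largest profit of an item that fits. We use two known results.

- The number $2$ is both a knapsack exponent and a profile exponent [5, Theorem 1 and Sections 3–4].
- If integer $(\min,+)$-convolution of length $m$ takes deterministic time $\tilde O(m^\rho)$, where $1\le\rho\le2$, then $\rho$ is a knapsack exponent [6, Theorem 1.1]. An algorithm of Liu gives $\rho=1.834$, up to factors polynomial in the bit length of the entries; see [20, Section 1.1].

**Theorem 4.1 (FPTAS).** *Let $\epsilon,\delta\in(0,1)$ and $\kappa\in[3/2,2]$.*

*(a) If $\kappa$ is a profile exponent, then SOR has a randomized algorithm with running time*
$$\tilde O\big(N+G\,\epsilon^{-\kappa-1/2}\big)$$
*whose output is always feasible and, with probability at least $1-\delta$, has value at least $(1-\epsilon)Z^*$. In particular, time $\tilde O(N+G\epsilon^{-5/2})$ suffices unconditionally.*

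*(b) When $G=1$, the same holds if $\kappa$ is only a knapsack exponent. In particular, time $\tilde O(N+\epsilon^{-2.334})$ suffices.*

*(c) Part (a) holds with a deterministic algorithm if the term $N$ is replaced by $N/\sqrt\epsilon$.*

By Lemma 3.1, all three bounds carry over to ASSORTMENT. The algorithm of [6] builds lists that cover all subsets of bounded profit, so we expect $\rho$ to be a profile exponent as well. Their theorem is stated for one capacity, so we claim the exponent $2.334$ only for $G=1$.

The proof of Theorem 4.1, given in Section 4.1, rests on Lemmas 4.2–4.5. These concern a single group with $n$ products, and we drop the index $g$. For nonempty $S$, let $r(S)=u(S)/v(S)$. When $\tau>0$, define for $r>0$ and $q\ge0$

$$p_r(S)=u(S)-\alpha r\,v(S),\qquad \phi_r(q)=r^{\alpha}(q/\tau)^{\tau}.$$

Gallego and Topaloglu [12] showed that the problem within a group reduces to a one-parameter family of knapsack problems. We need a quantitative form of this fact, in which an error in the parameter causes only a second-order loss.

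**Lemma 4.2 (Linearization).** *Let $\tau>0$.*

*(i) If $p_r(S)>0$, then $F(S)\ge\phi_r(p_r(S))$.*

*(ii) If $S\ne\emptyset$ and $r=r(S)e^{-s}$ with $s\ge0$, then $p_r(S)\ge\tau u(S)$ and $\phi_r(p_r(S))\ge e^{-s^2/(2\tau)}F(S)$.*

*Proof.* The weighted inequality of arithmetic and geometric means gives

$$u(S)=\tau\cdot\frac{p_r(S)}{\tau}+\alpha\cdot r v(S)\ge\Big(\frac{p_r(S)}{\tau}\Big)^{\tau}(rv(S))^{\alpha},$$

which proves (i). In (ii), we have $p_r(S)=(1-\alpha e^{-s})u(S)\ge\tau u(S)$. Since $F(S)=r(S)^\alpha u(S)^\tau$, the logarithm of $\phi_r(p_r(S))/F(S)$ is

$$\psi(s)=-\alpha s+\tau\ln\frac{1-\alpha e^{-s}}{\tau}.$$

Now $\psi(0)=0$ and $\psi'(s)=-\alpha(1-e^{-s})/(1-\alpha e^{-s})\ge-s/\tau$. Integrating proves (ii). ∎

Call $S$ *minimal* if $F(T)<F(S)$ for every proper subset $T$. Every set contains a minimal set of at least the same value.

**Lemma 4.3 (Minimal Sets).** *If $\tau>0$ and $S$ is minimal, then every $\ell\in S$ satisfies*
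$$\alpha\,r(S)<u_\ell/v_\ell\le(nR)^\tau r(S).$$

*Proof.* Let $r=r(S)$. If $u_\ell\le\alpha rv_\ell$, then $p_r(S\setminus\{\ell\})\ge p_r(S)>0$. Lemma 4.2 with $s=0$ then gives $F(S\setminus\{\ell\})\ge F(S)$, a contradiction. The upper bound follows from $(u_\ell/v_\ell)v_\ell^\tau=F(\{\ell\})\le F(S)=r\,v(S)^\tau$. ∎

We will solve a knapsack problem for many values of $r$. The next lemma avoids reading all the products each time. Its proof is postponed to Section 4.2.

**Lemma 4.4 (Compression).** *Let $z>0$, $0<\eta\le1/100$, $\Delta=\eta z$ and $Q=\lceil2/\eta\rceil$. Consider $n$ products with numbers $0<a_\ell\le z$. After randomized preprocessing in time $\tilde O(n)$, one can build, for any $t\ge0$ and in time $\tilde O(\eta^{-3/2})$, a knapsack instance $\mathcal K_t$ with $\tilde O(\eta^{-3/2})$ items. Its profits lie in $[0,z]$ and its costs are positive multiples of $1/Q$. If product $\ell$ is given the profit $p_\ell=a_\ell-tv_\ell$, the following hold.*

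*(i) For every $X\subseteq\mathcal K_t$, some set $T$ of products has $c(T)\le\lfloor c(X)\rfloor$ and $p(T)\ge p(X)-\Delta$.*

*(ii) Fix $t$ and a set $S$ of products with $a(S)\le z$ and $p_\ell>0$ for all $\ell\in S$. With probability at least $1-\delta$, some $X\subseteq\mathcal K_t$ has $\lfloor c(X)\rfloor\le c(S)$ and $p(X)\ge p(S)-6\Delta$.*

We summarize a group by a list of *offers*. An offer is a pair consisting of an integer cost and a value, of one of three kinds:

- the empty offer $(0,0)$;
- a single product $(c_\ell,F(\{\ell\}))$;
- a pair $(w,\phi_r(q))$, stored with $r$, such that $q>0$ and some set $T$ has $c(T)\le w$ and $p_r(T)\ge q$.

By Lemma 4.2(i), the value of every offer can be attained or exceeded within its cost.

**Lemma 4.5 (Offers for One Group).** *Let $\kappa\in[3/2,2]$ be a profile exponent. In time $\tilde O(n+\epsilon^{-\kappa-1/2})$ one can compute a list of offers with the following property. For each fixed set $S$, with probability at least $1-\delta$, some offer has cost at most $c(S)$ and value at least $(1-\epsilon)F(S)$.*

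*Proof.* Include the empty offer and all single products. If $M$ is the largest value of a single product in $S$, concavity gives

$$u(S)\le M\sum_{\ell\in S}v_\ell^\alpha\le Mn^\tau v(S)^\alpha .$$

These offers therefore suffice when $\tau\le\epsilon/\ln(2n)$. From now on assume $\tau>\epsilon/\ln(2n)$, and put $\eta=\min\{1,\epsilon/\tau\}/100$.

*Construction.* Cover the range of the ratios $u_\ell/v_\ell$ by $\tilde O(1/\tau)$ consecutive *blocks* of the form $[r_0,r_0e^\tau)$. For each block, and each power of two $z$ in $[\tau\min_\ell u_\ell,\ 4n\max_\ell u_\ell]$, do the following.

1. Put $a_\ell=u_\ell-\alpha r_0v_\ell$. Run the preprocessing of Lemma 4.4 on the products that satisfy $a_\ell\le z$ and
$$\alpha r_0<u_\ell/v_\ell\le r_0(enR)^\tau. \tag{1}$$
2. For each $r=r_0e^{j\tau\sqrt\eta}$ with integer $0\le j\le\eta^{-1/2}$, build $\mathcal K_t$ for $t=\alpha(r-r_0)$. The profit function in Lemma 4.4 is then $p_r$.
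3. Sort $\mathcal K_t$ by decreasing profit per unit cost. Let $\bar w$ be the cost of the shortest prefix with profit at least $z$, or the total cost if there is no such prefix. Compute $\tilde K$ on $[0,\bar w]$ with accuracy $\eta$, scaling costs by $Q$ for the call.
4. For each step of $\tilde K$ that starts at a point $w$ with $\tilde K(w)>\Delta$, add the offer $\big(\lfloor w\rfloor,\ \phi_r(\tilde K(w)-\Delta)\big)$.

These are valid offers by Lemma 4.4(i).

*Accuracy.* We may assume that $S$ is minimal and nonempty. Take the block containing $r(S)$, and let $r$ be its largest grid point not exceeding $r(S)$. By Lemma 4.3, every product of $S$ satisfies (1) and has positive profit under $p_r$. Also,

$$\tau u(S)\le a(S)\le(1-\alpha e^{-\tau})u(S)\le2\tau u(S).$$

Hence one of the chosen $z$ satisfies $a(S)\le z\le4\tau u(S)\le4p_r(S)$. For this $z$, let $X$ be as in Lemma 4.4(ii).

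A prefix in Step 3 is optimal for its own cost, so $K(\bar w)\le2z$ and the error of $\tilde K$ is at most $2\Delta$. If $c(X)\le\bar w$, then $\tilde K(c(X))\ge p_r(S)-8\Delta$. Otherwise $K(\bar w)\ge z\ge p_r(S)$, and $\tilde K(\bar w)$ satisfies the same bound. In either case there is an offer $(w,\phi_r(q))$ with $w\le c(S)$ and

$$q\ge p_r(S)-9\Delta\ge(1-36\eta)p_r(S).$$

By Lemma 4.2(ii) with $s\le\tau\sqrt\eta$, its value is at least

$$(1-36\eta)^\tau e^{-\tau\eta/2}F(S)\ge(1-73\tau\eta)F(S)\ge(1-\epsilon)F(S).$$

*Running time.* Each product satisfies (1) for only $\tilde O(1)$ blocks. If $\alpha<1/2$, there are only $\tilde O(1)$ blocks in all. If $\alpha\ge1/2$, then (1) confines $\ln r_0$ to an interval of length $\tau\ln(enR)+\ln(1/\alpha)\le\tau(\ln(enR)+2)$. After the products are sorted by ratio, all preprocessing therefore takes time $\tilde O(n)$.

Since $\kappa\ge3/2$, Steps 2–4 take total time $\tilde O(\tau^{-1}\eta^{-\kappa-1/2})$. If $\tau\ge\epsilon$, this is $\tilde O(\tau^{\kappa-1/2}\epsilon^{-\kappa-1/2})$. If $\tau<\epsilon$, it is $\tilde O(1/\tau)=\tilde O(1/\epsilon)$. ∎

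The algorithm combines the lists by the standard merging procedure for knapsack profit functions, as in Chan [4].

**FAST-SOR$(\epsilon,\delta)$**

**Input:** An instance of SOR and parameters $\epsilon,\delta$.

**Description:**

1. Apply Lemma 4.5 to every group, with failure probability $\delta/G$.
2. Delete the offers of cost above $C$. Let $M$ be the largest remaining value, and delete the offers with value in $(0,\epsilon M/G)$.
3. Place the lists at the leaves of a binary tree with $D=\lceil\log_2G\rceil+1$ levels. At each internal node, form all sums of one pair from each child. At every node, including the leaves, keep $(0,0)$ and one cheapest pair in each value interval $[(1+\epsilon/D)^j,(1+\epsilon/D)^{j+1})$.
4. At the root, take the most valuable pair of cost at most $C$, and trace it back to one offer per group.

**Output:** The union of one set per group. An empty or single-product offer supplies its own set. For an offer $(w,\phi_r(q))$, use the FPTAS of [5] to find a $(1-\epsilon)$-optimal subset of the group for profit $p_r$ and capacity $w$.

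### 4.1 Proof of the Main Result (Theorem 4.1)

(a) We may assume $\epsilon<1/4$. The output is feasible because no set costs more than its offer.

Fix an optimal solution. With probability at least $1-\delta$, Lemma 4.5 succeeds for its part in every group. There is then a choice of offers with total cost at most $C$ and total value at least $(1-\epsilon)Z^*$.

Step 2 loses at most $\epsilon M\le\epsilon Z^*$. Step 3 never increases cost, and it retains a fraction at least $(1+\epsilon/D)^{-D}\ge1-\epsilon$ of the value. The set $T$ found for an offer $(w,\phi_r(q))$ has $p_r(T)\ge(1-\epsilon)q$, so $F(T)\ge(1-\epsilon)\phi_r(q)$ by Lemma 4.2(i). The output thus has value at least $(1-4\epsilon)Z^*$. Running the algorithm with $\epsilon/4$ gives the stated guarantee.

Steps 1 and 2, and the pruning at the leaves, take time $\tilde O(N+G\epsilon^{-\kappa-1/2})$. All positive values in Step 3 lie in $[\epsilon M/G,GM]$, so every pruned list has $\tilde O(1/\epsilon)$ pairs. Merging and producing the output take time $\tilde O(N+G\epsilon^{-2})$, which is within the bound.

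(b) Replace Step 3 in the proof of Lemma 4.5 by one FPTAS call on $\mathcal K_t$, with accuracy $\eta$ and capacity $C+1-1/Q$. If it returns $X'$ with $p(X')>\Delta$, add the offer $(\lfloor c(X')\rfloor,\phi_r(p(X')-\Delta))$, whose cost is at most $C$.

For a minimal optimal $S$, the set $X$ of Lemma 4.4(ii) fits this capacity. Hence $p(X')\ge(1-\eta)(p_r(S)-6\Delta)\ge p_r(S)-7\Delta$, and the same accuracy calculation applies. We output a set for the most valuable offer.

(c) In place of $\mathcal K_t$, use all the products selected in Step 1 of that proof that have positive profit. Both properties in Lemma 4.4 then hold with certainty. Each product is read $\tilde O(\eta^{-1/2})=\tilde O(\epsilon^{-1/2})$ times. ∎

### 4.2 Proof of Lemma 4.4

The proof uses three known ideas: the sandwich method for approximating convex curves (Rote [17]), two-level random splitting (Bringmann [2]), and bracketing a point between two nearby points so that errors do not accumulate (as in Bringmann and Nakos [3]). We first prove the form of the sandwich method that we need.

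**Lemma 4.6 (Chords).** *Let $\mathcal X$ be a finite set of points $x=(c(x),p(x))$ with integer costs in $[0,\bar C]$, where $\bar C\ge1$. Let $x_0$ be the most profitable of the cheapest points. Suppose an oracle returns a maximizer of $p-\mu c$ over $\mathcal X$ for any $\mu>0$. Let $h,\beta>0$, a bound $B\ge\max_x p(x)-p(x_0)$, and a cap $\bar p\le p(x_0)+h$ be given.*

*With $\tilde O(1+\sqrt{h/\beta})$ oracle calls, one can find $\mathcal Y\subseteq\mathcal X$ that contains $x_0$, has all profits at least $p(x_0)$, and satisfies the following. For every $x\in\mathcal X$ with $p(x)\le\bar p$, some convex combination $\hat x$ of two members of $\mathcal Y$ has $c(\hat x)\le c(x)$ and $p(\hat x)\ge p(x)-\beta$. Here $\tilde O$ hides logarithms of $\bar C$, $B/\beta$ and $h/\beta$.*

*Proof.* Let $y_\mu$ be the oracle's answer. Comparing the optimality conditions at two multipliers shows that $c(y_\mu)$ and $p(y_\mu)$ are nonincreasing in $\mu$. Put $\mu_0=\beta/\bar C$ and $\mu_1=B+\beta$. Since costs are integers, $y_{\mu_1}=x_0$. Write $q(\mu)=\min\{p(y_\mu),\bar p\}$.

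Starting with $[\mu_0,\mu_1]$, split an interval $[\mu,\mu']$ at its geometric mean whenever

$$(\mu'/\mu-1)\,\big(q(\mu)-q(\mu')\big)>\beta. \tag{2}$$

Let $\mathcal Y$ consist of the answers at all endpoints.

Put $\Lambda=\ln(\mu_1/\mu_0)$. At depth $i$ there are at most $2^i$ intervals, and their differences $q(\mu)-q(\mu')$ sum to at most $h$. Once $2^i\ge\Lambda$, we have $\mu'/\mu-1\le2\Lambda/2^i$. The number of splits at such a depth is at most

$$\min\{2^i,\ 2\Lambda h/(2^i\beta)\}\le\sqrt{2\Lambda h/\beta},$$

and it is zero when $2^i>2\Lambda h/\beta$. This bounds the number of calls.

Now take $x$ with $p(x)\le\bar p$. If $c(x)\ge c(y_{\mu_0})$, then $\hat x=y_{\mu_0}$ works, because $p(x)\le p(y_{\mu_0})+\mu_0\bar C$. Otherwise $c(y_{\mu'})\le c(x)<c(y_\mu)$ for some unsplit interval $[\mu,\mu']$. Let $\hat x$ be the point of cost $c(x)$ on the segment from $y_{\mu'}$ to $y_\mu$. This segment has slope at least $\mu$, so

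$$p(x)-p(y_{\mu'})\le\mu'\big(c(x)-c(y_{\mu'})\big)\le(\mu'/\mu)\big(p(\hat x)-p(y_{\mu'})\big).$$

If $p(\hat x)\ge p(x)$, we are done. If not, then $p(\hat x)<\bar p$, and so $p(\hat x)-p(y_{\mu'})\le q(\mu)-q(\mu')$. Since (2) fails, $p(x)-p(\hat x)\le\beta$. ∎

We now prove Lemma 4.4. Call a product *large* if $a_\ell>\Delta$, and *small* otherwise. Split the set $S$ in (ii) accordingly into $S^{\rm L}$ and $S^{\rm s}$. The instance $\mathcal K_t$ will consist of some large products and some artificial items that stand for the small ones.

**Preprocessing the large products.** For each power of two $k$ with $1\le k<1/\eta$, let *class* $k$ consist of the large products with $z/(2k)<a_\ell\le z/k$. Let $J=O(\log(1/\eta))$ be the number of classes. The set $S$ has fewer than $2k$ products in class $k$.

Put $d=\lceil\log_2(4/(\eta\delta))\rceil$, which is at least $9$. Assign the products of class $k$ independently and uniformly to $k$ *bins*. For each bin, run $d$ independent trials. Each trial assigns the products of the bin independently and uniformly to $d^2$ new *slots*.

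A given bin receives $d$ or more products of $S$ with probability at most $2^d/d!\le2^{-d}$. If it receives fewer, each trial puts them in distinct slots with probability at least $1/2$. There are fewer than $2/\eta$ bins. So, with probability at least $1-\delta$, every bin has a trial that separates its products of $S$. We assume this event when proving (ii).

Sort each nonempty slot by cost and build a balanced binary tree on this order. At each node, store the points $(a_\ell,v_\ell,c_\ell)$ of its products in an extreme-point structure. For $m$ points in $\mathbb R^3$, such a structure is built in time $O(m\log m)$ and maximizes any linear function in time $O(\log m)$ [10]. The total time is $\tilde O(n)$. For any $t$ and $\mu$, we can now maximize $p_\ell-\mu c_\ell$ over any interval of a slot in time $\tilde O(1)$.

**Selecting the large products.** Given $t$, let the *level* of product $\ell$ be $\lfloor p_\ell/\Delta\rfloor$. Divide each slot, in cost order, into *runs*. The first run starts at the first product of nonnegative level. A new run starts at each later product whose level exceeds all earlier levels. A slot of class $k$ has at most $1+1/(k\eta)\le2/(k\eta)$ runs. Each start is found by binary search, using queries with $\mu=0$.

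Consider a run whose first product has level $j$. That product is a cheapest one in the run, and all profits in the run are below $(j+1)\Delta$. Apply Lemma 4.6 to the run with

$$B=h=\Delta,\qquad \bar p=(j+1)\Delta,\qquad \beta=\Delta/(2kJ).$$

The products returned all have level $j$. Put them in $\mathcal K_t$, without duplicates. The time and the number of products for class $k$ are

$$\tilde O\Big(kd^3\cdot\frac1{k\eta}\cdot\sqrt k\Big)=\tilde O(\eta^{-3/2}).$$

To bound the loss, choose a separating trial for each bin. The slots of these trials are disjoint, and each holds at most one product of $S^{\rm L}$. Each $\ell\in S^{\rm L}$ has positive profit, so it lies in a run of its slot. By Lemma 4.6, we can replace it by a convex combination of two selected products from that run. The total cost does not rise, and the total profit falls by at most $\sum_k2k\cdot\Delta/(2kJ)=\Delta$.

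Keep these pairs fixed, and choose the mixing weights to maximize profit subject to total cost at most $c(S^{\rm L})$. This linear program has one constraint besides the bounds $[0,1]$. An optimal vertex therefore has at most one fractional weight. Round that weight to the cheaper product of its pair. Both products have the same level, so the loss is below $\Delta$. The resulting products lie in disjoint slots, and so they form a set $X^{\rm L}\subseteq\mathcal K_t$ with

$$c(X^{\rm L})\le c(S^{\rm L}),\qquad p(X^{\rm L})\ge p(S^{\rm L})-2\Delta. \tag{3}$$

**Replacing the small products.** During preprocessing, discard the products with $a_\ell<\Delta/n$. For each remaining small product, round $v_\ell/a_\ell$ up to a power $\theta_\ell$ of $1+\eta$. This gives $\tilde O(1/\eta)$ *columns* of products with equal $\theta_\ell$. Sort each column by decreasing $a_\ell/c_\ell$, and store the prefix sums of $a$ and $c$.

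Given $t$, let $\hat p_\ell=a_\ell(1-t\theta_\ell)\le p_\ell$. If $p_\ell>0$, then $\hat p_\ell\ge p_\ell-\eta tv_\ell\ge p_\ell-\eta a_\ell$. Hence the undiscarded part $S'$ of $S^{\rm s}$ satisfies

$$p(S^{\rm s})-2\Delta\le\hat p(S')\le z. \tag{4}$$

Let $\mathcal X$ consist of the points $(c(T),\hat p(T))$ for all sets $T$ of remaining small products. In each column, the products with $\hat p_\ell>\mu c_\ell$ form a prefix. An oracle call for $\mathcal X$ therefore takes time $\tilde O(1/\eta)$. Apply Lemma 4.6 with $x_0=(0,0)$, $\bar C=nC$, $B=n\Delta$, $h=\bar p=z$ and $\beta=\Delta$. This yields $\mathcal Y$ in time $\tilde O(\eta^{-3/2})$.

For each integer $0\le j\le1/\eta$, let $\sigma_j$ be the least cost of a point in the convex hull of $\mathcal Y$ with profit at least $j\Delta$, if there is one. These numbers form an increasing convex sequence with $\sigma_0=0$. For each such $j\ge1$, add to $\mathcal K_t$ an artificial item with profit $\Delta$ and cost $\sigma_j-\sigma_{j-1}$, rounded up to a multiple of $1/Q$. By convexity, any $j$ artificial items cost at least $\sigma_j$. The first $j$ of them cost less than $\sigma_j+1$.

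**Property (i).** Suppose $X$ contains $j$ artificial items. Some fractional selection of small products has cost $\sigma_j$ and profit at least $j\Delta$. An optimal vertex of the fractional knapsack problem with capacity $\sigma_j$ has at most one fractional product, and dropping it loses at most $\Delta$. Adding the large products of $X$ gives a set $T$ with $p(T)\ge p(X)-\Delta$ and $c(T)\le c(X)$. Since $c(T)$ is an integer, (i) follows.

**Property (ii).** Let $j=\max\{0,\lfloor\hat p(S')/\Delta\rfloor-1\}$. By Lemma 4.6, $\sigma_j$ exists and is at most $c(S')$. By (4), $j\Delta\ge p(S^{\rm s})-4\Delta$. Let $X$ be $X^{\rm L}$ together with the first $j$ artificial items. By (3), $c(X)<c(S)+1$ and $p(X)\ge p(S)-6\Delta$. ∎

## 5. A Barrier to Faster Schemes

A *convolution test* of length $n$ consists of integer sequences $A,B,D$ indexed by $0,\dots,n$. It is *positive* if $A[i]+B[j]\le D[i+j]$ for some $i,j$ with $i+j\le n$. The known hardness of approximating knapsack comes from encoding one such test at accuracy about $1/n$ [8, 13]. We use the same kind of encoding, and show that the denominator in SOR makes room for $\sqrt n$ tests at that accuracy. In this section, $\tilde O$ also hides logarithms of the entries.

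**Theorem 5.1 (Batches of Tests).** *Suppose SOR with $G=1$ and $\alpha_1=1/2$ has an approximation scheme with running time $\tilde O(N+\epsilon^{-\gamma})$. Then one can decide*

*(a) in time $\tilde O(n^{3/2}+n^\gamma)$, whether any of $\lceil\sqrt n\rceil$ given tests of length $n$ is positive;*

*(b) in time $\tilde O(L^{6/5}+L^{4\gamma/5})$, whether one test of length $L$ is positive.*

*These algorithms are randomized if the scheme is.*

*Proof.* (a) Let $m=\lceil\sqrt n\rceil$, and let the tests $(A_s,B_s,D_s)$, $1\le s\le m$, have entries in $[-W,W]$. For each $s$ and each $0\le i\le n$, create three products with $x=100m+s$ and with $(y,w)$ equal to

$$(2n+i,\ A_s[i]),\qquad(6n+i,\ B_s[i]),\qquad(-8n-i,\ -D_s[i]).$$

With $M=3W+1$, set

$$u=mx+y,\qquad v=x^2,\qquad c=M(40n+y)+w,\qquad C=120Mn .$$

Since $|y|\le9n\le0.09\,mx$, all data are positive. Any four products cost at least $124Mn-4W>C$. Three products cost $C+M\sum y+\sum w$. A feasible triple therefore has either $\sum y\le-1$, or $\sum y=0$ and $\sum w\le0$.

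The three kinds of product have $y$ in $[2n,3n]$, $[6n,7n]$ and $[-9n,-8n]$, respectively. So a triple has $\sum y=0$ exactly when it has one product of each kind, with indices $i$, $j$ and $i+j$. Call a feasible triple a *witness* if $\sum y=0$ and its products come from the same test. A witness exists exactly when some test is positive, and its value is $\sqrt3\,m$.

Every other nonempty feasible set falls into one of three cases. Write $V=\sum x^2$.

- It has at most two products. By the Cauchy–Schwarz inequality, its value is at most $1.09\sqrt2\,m<1.6m$.
- It is a triple with $\sum y\le-1$. Its value is at most $(m\sum x-1)/\sqrt V\le\sqrt3\,m\,(1-1/(303m^2))$.
- It is a triple with $\sum y=0$ whose values of $x$ are not all equal. Then $3V-(\sum x)^2$, which is the sum of their squared pairwise differences, is at least $2$. Its value is at most $\sqrt3\,m\,(1-1/(3V))$, and $3V\le91809\,m^2$.

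Take $\epsilon=10^{-5}m^{-2}$. In all three cases the value is below $(1-\epsilon)\sqrt3\,m$, so the scheme returns a witness whenever one exists. Finally, $N=O(n^{3/2})$ and $1/\epsilon=O(n)$.

(b) Cut $A$ and $B$ into blocks of length $\lfloor n/2\rfloor$. Each pair of blocks, with the matching window of $D$, gives a test of length $n$. Missing entries of $A$ and $B$ are padded with large numbers, and missing entries of $D$ with very negative ones. This produces $O((L/n)^2)$ tests. For a suitable $n=\Theta(L^{4/5})$ there are at most $\lceil\sqrt n\rceil$ of them, and (a) applies. ∎

For $G=1$, Theorem 4.1 attains $\gamma=\rho+1/2$ for every convolution exponent $\rho\in[3/2,2]$. Any smaller $\gamma$ would decide a batch of unrelated tests polynomially faster than running that convolution algorithm on each. Reaching even $\gamma=2$ would decide a single test in time $\tilde O(L^{1.6})$, compared with $\tilde O(L^{1.834})$ from the convolution algorithm cited above. Theorem 5.1 is a reduction and does not give an unconditional lower bound. We leave open whether the factor $G$ in Theorem 4.1 is necessary.

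## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] K. Bringmann. A near-linear pseudopolynomial time algorithm for subset sum. *SODA*, 2017.

[3] K. Bringmann and V. Nakos. A fine-grained perspective on approximating subset sum and partition. *SODA*, 2021.

[4] T. M. Chan. Approximation schemes for 0-1 knapsack. *SOSA*, 2018.

[5] L. Chen, J. Lian, Y. Mao and G. Zhang. A nearly quadratic-time FPTAS for knapsack. *STOC*, 2024; arXiv:2308.07821.

[6] L. Chen, J. Lian, Y. Mao and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.

[7] R. Chen and H. Jiang. Capacitated assortment and price optimization under the nested logit model. *Journal of Global Optimization* 77, 2020.

[8] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* 15, 2019.

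[9] A. Désir, V. Goyal and J. Zhang. Capacitated assortment optimization: hardness and approximation. *Operations Research* 70, 2022.

[10] D. P. Dobkin and D. G. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. *ICALP*, 1990.

[11] J. B. Feldman and H. Topaloglu. Capacity constraints across nests in assortment optimization under the nested logit model. *Operations Research* 63, 2015.

[12] G. Gallego and H. Topaloglu. Constrained assortment optimization for the nested logit model. *Management Science* 60, 2014.

[13] M. Künnemann, R. Paturi and S. Schneider. On the fine-grained complexity of one-dimensional dynamic programming. *ICALP*, 2017.

[14] X. Mao. $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. *STOC*, 2024; arXiv:2308.07004.

[15] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4, 1979.

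[16] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research* 61, 2013.

[17] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[18] P. Rusmevichientong, Z.-J. M. Shen and D. B. Shmoys. A PTAS for capacitated sum-of-ratios optimization. *Operations Research Letters* 37, 2009.

[19] D. Segev. Approximation schemes for capacity-constrained assortment optimization under the nested logit model. *Operations Research* 70, 2022.

[20] H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.
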